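# Minimax Rates for Average Reward Constrained MDPs with Neural Critics Beyond the NTK Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax rate for learning an ergodic average-reward constrained MDP with a nonlinear critic. Suppose there are $A$ actions, every stationary policy mixes at geometric rate $\rho$, and the critic class has pseudo-dimension $V$ and squared approximation error $\epsilon_{\rm app}$. From one trajectory of length $T$, a primal-dual natural actor-critic returns a stationary policy with optimality gap
$$\tilde O\big((V/T+\epsilon_{\rm app})^{\alpha}\big),\qquad \alpha=\frac1{\max\{2,1+\kappa\}},\qquad \kappa=\frac{\ln A}{\ln(1/\rho)},$$
and constraint violation $\tilde O(T^{-1/2}+V/T+\epsilon_{\rm app})$. The state space is arbitrary, and the critic may be any network fitted by least squares. No linearization, Fisher non-degeneracy, transferred error bound or coverage condition is assumed. A matching lower bound on the gap holds already for ReLU critics with one hidden layer. If the learner has only a small class containing an optimal policy, the gap is $\Omega(T^{-1/(2+\kappa)})$. A critic therefore improves the exponent at every mixing rate.

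## 1 Introduction

An agent that operates indefinitely under a safety or resource budget faces an average-reward constrained Markov decision process (CMDP). On large state spaces, the usual solver is a primal-dual actor-critic with a neural critic.

Satheesh et al. (2026) proved an $\tilde O(T^{-1/4})$ rate for such a method, and Naskar and Aggarwal (2026) improved it to $\tilde O(T^{-1/2})$. Both keep the critic in the Neural Tangent Kernel (NTK) regime, where it does not learn features. Satheesh et al. name leaving that regime as an open direction. Both papers also assume a non-degenerate Fisher matrix and converge only up to $\sqrt{\epsilon_{\rm bias}}$, an error measured under the unknown optimal policy's distribution. These two assumptions can make the guarantee trivial: the initial policy may already satisfy it (arXiv:2612.38297). This leaves a basic question.

> *If a CMDP is ergodic and a network can approximate its value functions, is that enough to find a globally optimal feasible policy, and at what rate?*

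**Table 1.** Average-reward CMDPs, with logarithms omitted. "Floors" stands for $\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}}$ as defined in each paper. Earlier bounds concern averages over iterates, and ours concern one output policy.

| Reference | Critic | Further assumptions | Optimality gap |
|---|---|---|---|
| Xu et al. (2025) | Linear | Fisher, transfer, known mixing | $T^{-1/2}$ + floors |
| Satheesh et al. (2026) | NTK | Fisher, transfer | $T^{-1/4}$ + floors |
| Naskar and Aggarwal (2026) | NTK | Fisher, transfer | $T^{-1/2}$ + floors |
| **Theorems 6 and 7** | Any class | None | $(V/T+\epsilon_{\rm app})^\alpha$, tight |
| **Theorem 6** | Any class | Square-integrable density ratios | $(V/T+\epsilon_{\rm app})^{1/2}$ |
| **Theorem 8** | None | Small class containing an optimum | $\Omega(T^{-1/(2+\kappa)})$ |

### 1.1 Challenges and Contributions

There are three obstacles. First, regression controls error under one distribution, while ergodicity does not bound the density ratios between policies. Second, a nonlinear critic comes with a mean-squared error bound but no sharper bias bound. Splitting the data among polynomially many actor steps therefore worsens the exponent. Third, policy iteration needs few steps in discounted problems, but its error analysis rests on a contraction that average-reward problems lack. Critic errors can be large on rare states and can spread from them.

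We give each state its own softmax temperature, set by the critic fluctuations at that state. We measure the Bellman residual in a seminorm that remains controlled after any sequence of actions. In this seminorm, a polylogarithmic number of actor steps halves the residual, up to the critic error. Ergodicity alone bounds the seminorm by a power of the regression error, and this power is paid only once. Two bisections then enforce the constraint.

The lower bound shows that the resulting exponent is exact. The rate $T^{-1/2}$ is attainable in the worst case precisely when $A\rho\le1$. Above that threshold, the mixing time enters the exponent.

## 2 Related Works

**Neural actor-critic.** Table 1 lists the closest results for CMDPs. Huang et al. (2026) analyze deep critics for discounted problems under a state-density bound. With linear critics, episodic problems can be learned in polynomially many samples without coverage (Weisz et al., 2023). Theorem 7 rules out an analogue for networks in our setting.

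**Average-reward policy iteration.** Running exponential weights at each state is due to Even-Dar et al. (2009) and underlies Politex (Abbasi-Yadkori et al., 2019a). Exploratory roll-ins appear in Abbasi-Yadkori et al. (2019b), and state-dependent learning rates in Hao et al. (2021). Those analyses use polynomially many policy updates. Munos (2003) treats weighted-norm errors under discounting, and the average-reward bounds of Murthy et al. (2023) depend on the smallest stationary probability. We also borrow the Newton view of policy iteration (Puterman and Brumelle, 1979), the AdaHedge argument (de Rooij et al., 2014), and the mixing of two Lagrangian optima (Beutler and Ross, 1985).

**Mixing and overlap.** The closest statistical results concern the evaluation of one given policy. Mehrabi and Wager (2024) show that mixing gives polynomial tails for density ratios, and that the evaluation rate changes when these cease to be square-integrable. Lemma 2 is a version of their observation. Hu and Wager (2023) obtain an exponent of the form $1/(2+\kappa)$ for evaluation under partial observation. Our results concern constrained control, with no estimates of density ratios. The lower bounds use combination locks and random state labels, as in Krishnamurthy et al. (2016) and Sekhari et al. (2021).

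## 3 Formulation

The CMDP has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$ of size $A\ge2$, a kernel $P$, a reward $r\in[0,1]$ and a cost $c\in[-1,1]$. The learner observes states, rewards and costs along one trajectory.

For bounded functions $f(s,a)$ and $v(s)$, write
$$\pi f=\sum_a\pi(a|\cdot)f(\cdot,a),\quad Mf=\max_af(\cdot,a),\quad \operatorname{osc}f=Mf+M(-f),\quad Pv(s,a)=\int v\,dP(\cdot|s,a).$$
Thus $\pi P$ is the state transition operator of the stationary policy $\pi$. We write $d(v)$ for the integral of $v$ against a measure $d$.

**Assumption 1 (Ergodicity).** There are $C\ge1$ and $\rho\in(0,1)$ such that each stationary $\pi$ has an invariant law $d^\pi$ with $\|(\pi P)^t(s,\cdot)-d^\pi\|_{\rm TV}\le C\rho^t$ for all $s$ and all $t\ge0$.

A finite uniform mixing time $\tau_{\rm mix}$, as used by Satheesh et al., gives this with $C=2$ and $\rho=2^{-1/\tau_{\rm mix}}$. Throughout, $\kappa=\ln A/\ln(1/\rho)$ and $\alpha=1/\max\{2,1+\kappa\}$.

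For $|g|\le1$, let $\nu^\pi=d^\pi\otimes\pi$, $J_g(\pi)=\nu^\pi(g)$ and $Q_g^\pi=\sum_{t\ge0}(P\pi)^t(g-J_g(\pi))$. For $t\ge1$, the $t$-th term is at most $2C\rho^{t-1}$ in absolute value. Hence
$$Q_g^\pi=g-J_g(\pi)+P\pi Q_g^\pi,\qquad \|Q_g^\pi\|_\infty\le\frac{4C}{1-\rho}.\tag{1}$$
The target is $J_r^*=\sup\{J_r(\pi):J_c(\pi)\ge0\}$, taken over all stationary policies.

**Assumption 2 (Slater condition).** Some stationary $\bar\pi$ has $J_c(\bar\pi)\ge\delta>0$.

Let $\mu$ and $\nu$ denote $d^\pi$ and $\nu^\pi$ for the uniformly random policy.

## 4 Algorithm

The inputs are the budget $T$, a critic class $\mathcal F$ and an integer rollout length $H$. Set
$$L=\lceil\log_2T\rceil,\quad \ell=2+\ln A,\quad N=\lceil(240\ell H)^2\rceil,\quad \beta=\frac2N,\quad K=(L+2)^2N,\quad n=\Big\lfloor\frac{T}{3HK}\Big\rfloor.$$

### 4.1 Neural Critic Estimation

A *batch* for a policy $\pi$ consists of $n$ consecutive blocks. Each block takes $H$ uniform actions and arrives at a state $s_0$. It then takes a uniform action $a_0$ and follows $\pi$ for $2H-1$ steps. For $g\in\{r,c\}$, the label of $(s_0,a_0)$ is
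$$Y_g=\sum_{t=0}^{H-1}g(s_t,a_t)-\sum_{t=H}^{2H-1}g(s_t,a_t).$$
The critic $\hat Q_g$ is the least-squares fit over $\mathcal F$, clipped to $[-2H,2H]$. The cost estimate $\hat J_c$ is the average of $c(s_H,a_H)$ over the blocks.

### 4.2 Natural Policy Gradient Updates

Fix a dual weight $w\in[0,1]$ and let $g_w=(1-w)r+wc$. An *epoch* starts from a function $q_0$ and the temperature $\lambda_0\equiv0$. For $k=0,\dots,N-1$, it sets
$$\pi_k(a|s)\propto\exp\big(q_k(s,a)/\lambda_k(s)\big),$$
with $\pi_k$ greedy for $q_k$ wherever $\lambda_k(s)=0$. It then collects a fresh batch for $\pi_k$ and updates
$$\Delta_k=(1-w)\hat Q_r+w\hat Q_c-q_k,\qquad q_{k+1}=q_k+\beta\Delta_k,\qquad \lambda_{k+1}^2=\lambda_k^2+(\beta\operatorname{osc}\Delta_k)^2.\tag{2}$$

**Algorithm 1 (Primal-dual natural actor-critic with local temperatures).** The routine Solve$(w)$ runs $L$ epochs. The first starts from $q_0=0$, and each later one starts from the preceding $q_N$. It returns a greedy policy for the last $q_N$, with a cost estimate from one more batch.

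1. Call Solve$(0)$, and output its policy if $\hat J_c\ge0$. Otherwise call Solve$(1)$, and output its policy if $\hat J_c<0$.
2. Bisect $w\in[0,1]$ for $L$ rounds, calling Solve at each midpoint. Keep a left endpoint with $\hat J_c<0$ and a right endpoint with $\hat J_c\ge0$. Let $\pi_-,\pi_+$ be the final endpoint policies.
3. Bisect $u\in[0,1]$ in the same way for the policies $(1-u)\pi_-+u\pi_+$, using one batch per midpoint. Output the policy $\hat\pi$ at the final right endpoint.

At most $K$ batches, and hence at most $T$ transitions, are used.

### 4.3 Key Algorithmic and Technical Novelties

**Local temperatures.** At a fixed temperature, (2) is a damped softmax natural policy gradient (NPG) step. It is also a smoothed, damped Newton step for the optimality equation. The local temperature keeps the Newton remainder small relative to the step at each state, including states where the critic is badly wrong.

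**No actor approximation error.** The policy at a state is computed from at most $2K$ stored critics.

**No mixing-time oracle.** With $H=\lceil\ln^2T\rceil$, the algorithm uses none of $C$, $\rho$, $\delta$ or $\epsilon_{\rm app}$.

## 5 Assumptions

**Assumption 3 (Critic class).** The class $\mathcal F$ has pseudo-dimension at most $V$, where $V\ge1$, and admits measurable least-squares minimizers. For every stationary $\pi$ and $g\in\{r,c\}$,
$$\inf_{f\in\mathcal F}\nu\big((f-Q_g^\pi)^2\big)\le\epsilon_{\rm app}.$$

The upper bound uses this only for policies that the algorithm evaluates. ReLU networks with $W$ weights and depth $D$ have $V=O(WD\log W)$ (Bartlett et al., 2019). The weights may be arbitrarily far from their initialization, and Bellman completeness is not required.

We call $H$ *admissible* if
$$H\ge\frac{4C}{1-\rho},\qquad \xi:=C\rho^{H-1}\le T^{-3},\qquad n\ge1.$$
The first two conditions hold for some $H=O(\tau_{\rm mix}\log T)$. The choice $H=\lceil\ln^2T\rceil$ is admissible for all sufficiently large $T$. We assume admissibility in all upper bounds. It implies $4\le H\le T/100$, $\|Q_g^\pi\|_\infty\le H$ and $16H^2\xi\le1/T$. Also, $\|q_k\|_\infty\le2H$ throughout the algorithm.

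## 6 Theoretical Analysis

We bound the critic error, propagate it through the actor, and then treat the constraint. Complete proofs are in the appendices.

### 6.1 Neural Critic Analysis

**Lemma 1 (Regression error).** Conditionally on the history before a batch for $\pi$, for $g\in\{r,c\}$,
$$\mathbb E\,\nu\big((\hat Q_g-Q_g^\pi)^2\big)\le8\epsilon_{\rm app}+O\Big(\frac{H^4V\log T}n\Big),\qquad \mathbb E(\hat J_c-J_c(\pi))^2\le\frac{10}n.$$

To transfer this error to other policies, define
$$\omega(x)=\sup\{d^\pi(v):\ \pi\text{ stationary},\ 0\le v\le1,\ \mu(v^2)\le x\}.$$

**Lemma 2 (Overlap from ergodicity).** For all $x\ge0$, $\ \omega(x)\le(A+C)(1+\ln T)(x+1/T)^\alpha$.

The analysis is carried out in the seminorm
$$\|v\|_*=\sup_{t\ge0}e^{-t/H}\mu\big((MP)^t|v|\big),\qquad \|f\|_*=\big\|M|f|\big\|_*.$$
Since $MP$ is monotone and sublinear, this is a monotone seminorm with $\|v\|_*\le\|v\|_\infty$. By definition,
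$$\big\|(MP)^t|v|\big\|_*\le e^{t/H}\|v\|_*.\tag{3}$$
It ranges over time-varying policies, which Assumption 1 does not cover. Stationary laws nevertheless control it.

**Lemma 3 (Seminorm comparison).** For $0\le v\le1$,
$$\sup_\pi d^\pi(v)\le e\|v\|_*+\xi,\qquad \|v\|_*\le H\sup_\pi d^\pi(v)+H\xi.$$

### 6.2 NPG Error Propagation

Define the Bellman residual and its size by
$$\mathcal B_gq=g+PMq-q,\qquad \operatorname{res}_g(q)=\min_{|b|\le1}\|\mathcal B_gq-b\|_*.$$
Let $E(s)$ be the largest value of $|\hat Q_g-Q_g^\pi|(s,a)$ over all actions and all fits in the run. Put $\varepsilon=\|E\|_*+1/T$.

**Theorem 4 (Epoch contraction).** Every epoch with $g=g_w$ satisfies
$$\operatorname{res}_g(q_N)\le\tfrac12\operatorname{res}_g(q_0)+8\varepsilon.$$

*Proof (sketch).* Each step multiplies the residual by $1-\beta$, up to a constant, the critic error and a remainder controlled by the temperature. All $N$ steps share one pointwise envelope, whose seminorm is $O(H)$ times that of the residual and these errors. The temperature is $O(N^{-1/2})$ times this envelope, so the remainder can be absorbed. See Appendix C.

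### 6.3 Global Convergence

The next result holds for every realization, however the critics were trained.

**Theorem 5 (Reduction to regression).** Under Assumptions 1 and 2, run Algorithm 1 with arbitrary measurable critics bounded by $2H$. Let $\mathsf{SE}$ be the sum of $\nu((\hat Q_g-Q_g^\pi)^2)$ over all fits. Let $\eta_J$ be the largest error of a cost estimate, and put
$$\eta=2100H^3\omega(A\cdot\mathsf{SE})+1400H/T.$$
Then
$$J_r^*-J_r(\hat\pi)\le\frac4\delta\Big(\eta+\eta_J+\frac{2H}T\Big),\qquad -J_c(\hat\pi)\le\max\{\eta_J,\eta-\delta\}.$$

**Theorem 6 (Global convergence).** Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathbb E\big(J_r^*-J_r(\hat\pi)\big)_+\le\tilde O\big((V/T+\epsilon_{\rm app})^\alpha\big),\tag{4}$$
$$\mathbb E\big(-J_c(\hat\pi)\big)_+\le\tilde O\big(T^{-1/2}+V/T+\epsilon_{\rm app}\big).\tag{5}$$
The hidden factors are polynomials in $H$, $A$, $\log T$ and $1/\delta$. Their degree is an absolute constant in (4) and $O(1/\alpha)$ in (5).

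If every $d^\pi$ has a density with respect to $\mu$ of $L^2(\mu)$-norm at most $\chi$, the same algorithm satisfies these bounds with $\alpha=1/2$ and an additional factor polynomial in $\chi$.

For example, let $\mathcal S=[0,1]^d$. Suppose that $r(\cdot,a)$, $c(\cdot,a)$ and all $Pv(\cdot,a)$ with $|v|\le1$ lie in a fixed ball of the Sobolev space $W^{p,\infty}$, where $p\ge1$ is an integer. By (1), all $Q_g^\pi(\cdot,a)$ then lie in a fixed ball. One ReLU architecture of logarithmic depth with $\tilde O(x^{-d/p})$ weights approximates that ball to uniform error $x$ (Yarotsky, 2017, Theorem 1). With one such network per action and $x=T^{-p/(2p+d)}$, the gap is $\tilde O(T^{-2\alpha p/(2p+d)})$, with no error floor.

### 6.4 Lower Bounds

Both results use finite CMDPs with $C=1$ and $c\equiv1$. They apply to every algorithm that takes $T$ steps and outputs a stationary policy, even if it knows $\rho$.

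**Theorem 7 (The rate (4) is tight).** Fix $A\ge2$ and $\rho\in(0,1)$. For all integers $1\le m\le T$ and all $\epsilon\in[0,1]$, there is a class of one-hidden-layer ReLU networks with $V=\tilde O(m)$ and the following property. For every algorithm, some CMDP satisfying Assumptions 1–3 with $\epsilon_{\rm app}\le\epsilon$ has
$$\mathbb E[J_r^*-J_r(\hat\pi)]\ge\frac{\rho(1-\rho)}{16}\max\{m/T,\epsilon\}^\alpha.$$

**Theorem 8 (A policy class cannot replace the critic).** Fix $A\ge2$ and $\rho\in(0,1)$. For all large $T$, there is a policy class $\Pi$ with $\log|\Pi|=O(\log^2T)$ and the following property. For every algorithm, some CMDP satisfying Assumptions 1 and 2 has an optimal policy in $\Pi$ and
$$\mathbb E[J_r^*-J_r(\hat\pi)]\ge\frac{\rho(1-\rho)^2}{30}(200T)^{-1/(2+\kappa)}.$$

## 7 Conclusion

Ergodicity and approximable value functions suffice for global optimality in strictly feasible average-reward CMDPs, with no kernel approximation. With a realizable critic class, the worst-case sample complexity for accuracy $x$ is $\tilde\Theta(Vx^{-\max\{2,1+\kappa\}})$. With only a policy class, it is $\Omega(x^{-(2+\kappa)})$.

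## Appendix A. Preliminary Results

**Proof of Lemma 2.** Every policy is at most $A$ times the uniform policy, for which $\mu$ is invariant. So for a set $B$ with $\mu(B)=p$ and any $k\ge0$,
$$d^\pi(B)\le\mu\big((\pi P)^k\mathbf 1_B\big)+C\rho^k\le A^kp+C\rho^k.$$
Take $k=\lceil\ln(1/p)/\ln(A/\rho)\rceil$, or let $k\to\infty$ if $p=0$. This gives
$$d^\pi(B)\le(A+C)p^{1/(1+\kappa)}\le(A+C)p^\alpha.$$
Let $x'=x+1/T$. The claim is trivial if $x'\ge1$. Otherwise, Markov's inequality and $2\alpha\le1$ give
$$d^\pi(v)=\int_0^1d^\pi(v>y)\,dy\le(A+C)\int_0^1\min\{1,x'/y^2\}^\alpha dy\le(A+C)\Big(\sqrt{x'}+x'^\alpha\int_{\sqrt{x'}}^1\frac{dy}y\Big).$$
Now use $\sqrt{x'}\le x'^\alpha$ and $x'\ge1/T$. ∎

**Proof of Lemma 3.** The first bound follows from $d^\pi(v)\le\mu((\pi P)^Hv)+\xi$.

For the second, fix $\gamma\in(0,1)$ and let $h$ be the bounded solution of $h=v+\gamma MPh$. If $\pi$ is greedy for $Ph$, then $h=\sum_t\gamma^t(\pi P)^tv$. Hence
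$$\Big|h-\frac{d^\pi(v)}{1-\gamma}\Big|\le\frac C{1-\rho}\le\frac H4.$$
Put $b=\sup_{\pi'}d^{\pi'}(v)+(1-\gamma)H$. Then $(1-\gamma)h\le b$, so
$$v+MPh=h+(1-\gamma)MPh\le h+b.$$
Since $v\ge0$, this also gives $(MP)^th\le h+tb$.

Let $P_u$ be the state operator of the uniform policy. These two inequalities yield
$$v+P_u^Hh\le v+P_uh+(H-1)b\le h+Hb.$$
Mixing gives $P_u^Hh\ge\mu(h)-H\xi$, so $v\le h-\mu(h)+Hb+H\xi$. Apply $(MP)^t$ and integrate against $\mu$:
$$\mu\big((MP)^tv\big)\le(H+t)b+H\xi.$$
Use $e^{-t/H}(H+t)\le H$ and let $\gamma\to1$. ∎

**Lemma 9 (A policy-independent envelope).** Suppose $\|f\|_\infty\le4H$ and $|(I-P\pi)f-b|\le U$ for a stationary $\pi$, a constant $b$ and a bounded function $U$. Then
$$\operatorname{osc}f\le\mathcal WU+\frac1T,\qquad\text{where }\ \mathcal WU:=2\sum_{t<H}(MP)^tMU.$$
Moreover, $\|\mathcal WU\|_*\le6H\|U\|_*$.

*Proof.* Telescoping gives
$$f=\sum_{t<H}(P\pi)^t\big((I-P\pi)f-b\big)+Hb+(P\pi)^Hf.$$
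At each state, the $t$-th summand is bounded in absolute value by $(MP)^tMU$. The last term is within $8H\xi$ of a constant, and $16H\xi\le1/T$. The seminorm bound follows from (3) and $2e\le6$. ∎

## Appendix B. Neural Critic Analysis

We use Theorem 11.5 of Györfi et al. (2002). Take $n$ i.i.d. pairs with covariate law $\nu$, labels bounded by $b\ge2$ and regression function $f^*$. The least-squares fit $\hat f$ over a class of pseudo-dimension at most $V$, clipped to $[-b,b]$, satisfies
$$\mathbb E\,\nu\big((\hat f-f^*)^2\big)\le2\inf_{f\in\mathcal F}\nu\big((f-f^*)^2\big)+O\big(b^4V\log(bn)/n\big),$$
with an absolute constant.

**Proof of Lemma 1.** Given all earlier blocks, the state $s_0$ of a block has a law within $\xi$ of $\mu$. The labeled pairs can therefore be coupled to i.i.d. pairs with $(s_0,a_0)\sim\nu$, except with probability $n\xi$. The exceptional event adds at most $9H^2n\xi$ to the expected squared error.

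The regression function $f^*=\mathbb E[Y_g\mid s_0,a_0]$ satisfies
$$|f^*-Q_g^\pi|\le2\sum_{t\ge H}2C\rho^{t-1}\le H\xi.$$
Apply the cited theorem with $b=2H$. Using $(x+y)^2\le2x^2+2y^2$ to replace $f^*$ by $Q_g^\pi$ on each side gives the first claim.

Given the earlier blocks, $c(s_H,a_H)$ has variance at most $1$ and mean within $2\xi$ of $J_c(\pi)$. Orthogonality of martingale differences bounds the mean-squared error of $\hat J_c$ by $2/n+8\xi^2\le10/n$. ∎

## Appendix C. NPG Analysis

Fix an epoch and define the state functions $m_k=Mq_0+\beta\sum_{j<k}\pi_j\Delta_j$. Define $\pi_N$ by the same rule as the earlier policies.

**Lemma 10.** For $0\le k\le N$, both $|\pi_kq_k-m_k|$ and $|Mq_k-m_k|$ are at most $\ell\lambda_k$.

*Proof.* Fix a state. Let $\Phi_\lambda(q)=\lambda\ln\big(A^{-1}\sum_ae^{q(a)/\lambda}\big)$ and $\Phi_0(q)=\max q$. The derivative $\partial_\lambda\Phi_\lambda$ is minus the relative entropy of the softmax law from the uniform law, so it lies in $[-\ln A,0]$. Also,
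$$\Phi_{\lambda_k}(q_k)\le\pi_kq_k\le Mq_k\le\Phi_{\lambda_k}(q_k)+\lambda_k\ln A.\tag{6}$$
Put $x_k=\beta\operatorname{osc}\Delta_k$ and
$$z_k=\Phi_{\lambda_k}(q_{k+1})-\Phi_{\lambda_k}(q_k)-\beta\pi_k\Delta_k.$$
When $\lambda_k>0$, this equals $\lambda_k\ln\mathbb E_{\pi_k}e^{\beta(\Delta_k-\pi_k\Delta_k)/\lambda_k}$. Hence $0\le z_k\le x_k$, and Hoeffding's lemma gives $\lambda_kz_k\le x_k^2/8$. Both statements also hold when $\lambda_k=0$. Therefore
$$z_k(2\lambda_k+x_k)\le\tfrac54x_k^2\le\tfrac54(\lambda_{k+1}-\lambda_k)(2\lambda_k+x_k),$$
and so $z_k\le\frac54(\lambda_{k+1}-\lambda_k)$. Telescoping, and including the changes of temperature,
$$-\lambda_k\ln A\le\Phi_{\lambda_k}(q_k)-m_k\le\tfrac54\lambda_k.$$
Combine this with (6). ∎

**Proof of Theorem 4.** Write $Q_k=Q_g^{\pi_k}$, $J_k=J_g(\pi_k)$ and $\Delta_k=Q_k-q_k+e_k$, so that $|e_k|\le E$. Define
$$F_k=g+Pm_k-q_k,\qquad R_k=g+P\pi_kq_k-q_k,\qquad G=\ell P\lambda_N+E+PE.$$
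Then $F_0=\mathcal B_gq_0$. By Lemma 10, both $R_k$ and $\mathcal B_gq_k$ are within $\ell P\lambda_N$ of $F_k$.

*Step 1: the residual recursion.* Equation (1) gives
$$(I-P\pi_k)(Q_k-q_k)=R_k-J_k.\tag{7}$$
Since $F_{k+1}-F_k=-\beta(I-P\pi_k)\Delta_k$, it follows that
$$F_{k+1}=(1-\beta)F_k+\beta J_k+\beta\big[F_k-R_k-(I-P\pi_k)e_k\big].$$
The bracket is at most $G$ in absolute value. Let $b_0$ attain $\operatorname{res}_g(q_0)$, and set $b_{k+1}=(1-\beta)b_k+\beta J_k\in[-1,1]$. By induction,
$$|F_k-b_k|\le(1-\beta)^k|F_0-b_0|+G.\tag{8}$$

*Step 2: one envelope for all steps.* By (8), for every $k<N$,
$$|R_k-b_k|\le U:=|F_0-b_0|+2G.$$
Lemma 9 applied to (7) gives $\operatorname{osc}\Delta_k\le\mathcal WU+1/T+2E$. The right side does not depend on $k$. Since $\beta\sqrt N=2/\sqrt N$,
$$\lambda_N\le\frac2{\sqrt N}\big(\mathcal WU+1/T+2E\big).$$

*Step 3: absorption.* Put $x=\operatorname{res}_g(q_0)$ and $y=\|G\|_*<\infty$. By (3), $\|Pv\|_*\le2\|v\|_*$. Hence
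$$y\le2\ell\|\lambda_N\|_*+3\varepsilon\le\frac{4\ell}{\sqrt N}\big(6H(x+2y)+2\varepsilon\big)+3\varepsilon\le\frac{x+2y}{10}+3.2\,\varepsilon.$$
Thus $y\le x/8+4\varepsilon$. Finally, (8) and $(1-\beta)^N\le e^{-2}$ give
$$\operatorname{res}_g(q_N)\le\|\mathcal B_gq_N-b_N\|_*\le e^{-2}x+2y\le x/2+8\varepsilon.\qquad∎$$

## Appendix D. CMDP Analysis

A statewise mixture of two nearly optimal policies can visit states that both rarely visit. Small residuals control the loss there too.

**Lemma 11 (Mixtures).** Let $|g|\le1$, $\|q_\pm\|_\infty\le2H$ and $\operatorname{res}_g(q_\pm)\le19\varepsilon$. Let $\pi_\pm$ be greedy for $q_\pm$. For $u\in[0,1]$, the policy $\pi_u=(1-u)\pi_-+u\pi_+$ satisfies
$$\sup_\pi J_g(\pi)-J_g(\pi_u)\le700H\varepsilon.$$

*Proof.* Let $f=q_+-q_-$, and let $b_\pm$ attain the two residuals. Greediness gives
$$\pi_-f\le Mq_+-Mq_-\le\pi_+f.\tag{9}$$
So some measurable statewise mixture $\sigma$ of $\pi_-$ and $\pi_+$ has $\sigma f=Mq_+-Mq_-$. For this stationary policy,
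$$(I-P\sigma)f=\mathcal B_gq_--\mathcal B_gq_+.$$
Apply Lemma 9 with $U=|\mathcal B_gq_--b_-|+|\mathcal B_gq_+-b_+|$. Since $\|U\|_*\le38\varepsilon$, we get $\|\operatorname{osc}f\|_*\le229H\varepsilon$. By Lemma 3 and scaling, every stationary $\pi$ then has
$$d^\pi(\operatorname{osc}f)\le229eH\varepsilon+8H\xi\le624H\varepsilon,\qquad \nu^\pi(|\mathcal B_gq_+-b_+|)\le19e\varepsilon+5H\xi\le53\varepsilon.$$
Invariance of $d^\pi$ gives
$$J_g(\pi)=\nu^\pi(\mathcal B_gq_+)-d^\pi(Mq_+-\pi q_+).$$
Thus $J_g(\pi)\le b_++53\varepsilon$ for every $\pi$. By (9), $Mq_+-\pi_uq_+\le\operatorname{osc}f$, so $J_g(\pi_u)\ge b_+-53\varepsilon-624H\varepsilon$. Subtract and use $H\ge4$. ∎

**Proof of Theorem 5.** We have $E\le3H$ and $\mu(E^2)\le A\cdot\mathsf{SE}$. Lemma 3 applied to $E/(3H)$ gives $\varepsilon\le3H^2\omega(A\cdot\mathsf{SE})+2/T$, so $700H\varepsilon\le\eta$.

Since $\operatorname{res}_g(0)\le1$, Theorem 4 shows that each call to Solve ends with residual at most $2^{-L}+16\varepsilon\le17\varepsilon$. Lemma 11 with $q_+=q_-$ shows that its policy is $\eta$-optimal for $g_w$.

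If the algorithm stops at $w=0$, the gap is at most $\eta$ and the violation is at most $\eta_J$. If it stops at $w=1$, then $\delta-\eta\le J_c(\hat\pi)<\eta_J$. The violation bound holds, and the claimed gap bound exceeds $1$.

Otherwise, let $w$ be the final right endpoint in step 2. The two endpoint rewards differ by at most $2/T\le2\varepsilon$. Both endpoint functions therefore have residual at most $19\varepsilon$ for $g_w$. By Lemma 11, $\hat\pi$ is $\eta$-optimal for $g_w$.

Equation (1) implies $J_c(\pi')-J_c(\pi)=d^{\pi'}((\pi'-\pi)Q_c^\pi)$, so $u\mapsto J_c(\pi_u)$ is $2H$-Lipschitz. Step 3 therefore gives
$$-\eta_J\le J_c(\hat\pi)\le\eta_J+2H/T.$$
This proves the violation bound.

Put $\bar\eta=\eta+\eta_J+2H/T$. The gap bound is trivial if $\bar\eta>\delta/2$, so assume otherwise. Every $\pi$ satisfies
$$(1-w)J_r(\pi)+wJ_c(\pi)\le(1-w)J_r(\hat\pi)+\bar\eta.$$
Taking $\pi=\bar\pi$ gives $w\delta\le1-w+\delta/2$, and hence $1-w\ge\delta/4$. Taking any feasible $\pi$ then gives $J_r(\pi)-J_r(\hat\pi)\le4\bar\eta/\delta$. ∎

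**Proof of Theorem 6.** There are at most $2K$ fits, and $n\ge T/(6HK)$. Lemma 1 gives
$$\mathbb E\,\mathsf{SE}=\tilde O(V/T+\epsilon_{\rm app}),\qquad \mathbb E\eta_J\le\sqrt{10K/n}=\tilde O(T^{-1/2}).$$
By Lemma 2 and $C\le H$, we have $\eta\le\Gamma(\mathsf{SE}+1/T)^\alpha$ with $\Gamma$ polynomial in $H$, $A$ and $\log T$. Theorem 5 and Jensen's inequality give (4). For (5), take expectations in
$$(\eta-\delta)_+\le\delta(\eta/\delta)^{1/\alpha}\le\delta(\Gamma/\delta)^{1/\alpha}(\mathsf{SE}+1/T).$$
Under the density condition, Cauchy–Schwarz gives $\omega(x)\le\chi\sqrt x$, which replaces Lemma 2. ∎

## Appendix E. Lower Bounds

Every instance has $P=(1-\rho)\sigma+\rho P_0$, where $\sigma$ is a fixed reset law. Assumption 1 therefore holds with $C=1$. Substitution in (1) shows that
$$Q_r^\pi=W^\pi+\text{constant},\qquad J_r(\pi)=(1-\rho)\sigma(\pi W^\pi),\qquad W^\pi:=\sum_{t\ge0}\rho^t(P_0\pi)^tr.$$
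If irreducibility is also required, mix $\sigma$ with the uniform law at weight $\iota$. This changes each $J_r$ by at most $\iota$ and the law of the run by at most $(T+1)\iota$. The bounds persist for small $\iota$ with their constants halved.

**Proof of Theorem 7.** Each instance has $O(A^2T)$ state-action pairs. Give them distinct features $\phi\in\{\pm d^{-1/2}\}^d$, with $d=O(\log(AT))$. On these features, the unit
$$\operatorname{ReLU}\big(\tfrac d2\langle\phi_0,\phi\rangle-\tfrac d2+1\big)$$
is the indicator of $\phi_0$. A width-$j$ network with an output bias thus represents every constant plus a function supported on $j$ pairs. We need only $j=\tilde O(m)$, which gives $V=\tilde O(m)$.

The run starts at a state $\bot$, which is absorbing under $P_0$. Unspecified $P_0$-transitions lead to $\bot$, and unspecified rewards are zero. Use (a) or (b) when $m/T\ge\epsilon$, and (c) otherwise.

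*(a) The case $\kappa\ge1$.* Let $k\ge1$ be minimal with $(A/\rho)^k\ge T/m$. Then $\rho^k\ge\rho(m/T)^{1/(1+\kappa)}$.

The states are $(i,x)$, where $i\in[m]$ and $x$ is a word of at most $k$ actions. The reset law is uniform on the $m$ empty words. Under $P_0$, action $a$ is appended to $x$ if $|x|<k$. Draw independent uniform codes $y_i\in\mathcal A^{k+1}$, and set $r((i,x),a)=\mathbf 1\{xa=y_i\}$.

Each $W^\pi$ is supported on the $m(k+1)$ pairs that spell prefixes of the codes, so $\epsilon_{\rm app}=0$. Let $p_i^\pi$ be the law of the word that $\pi$ spells in tree $i$ when no reset occurs. Then
$$J_r(\pi)=J_r^*\cdot\frac1m\sum_ip_i^\pi(y_i),\qquad J_r^*=(1-\rho)\rho^k.$$
Whatever the actions, depth $k$ of tree $i$ is visited at most $T\rho^k/m$ times in expectation. Couple the run to one in which tree $i$ has no reward. That run is independent of $y_i$, and the two agree until $y_i$ is tried. Hence
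$$\mathbb E\,p_i^{\hat\pi}(y_i)\le(T\rho^k/m+1)A^{-(k+1)}\le A^{-1}+A^{-2}\le3/4.$$
The expected gap is at least $J_r^*/4$.

*(b) The case $\kappa<1$.* The reset law is uniform on $[m]$, and one further state $\top$ has reward $1$. Draw independent uniform $y_i\in\{1,2\}$ and set
$$P_0(\top|i,a)=\tfrac12+\theta\,\mathbf 1\{a=y_i\},\qquad \theta=\tfrac14\sqrt{m/T}.$$
Each $W^\pi$ is supported on $(m+1)A$ pairs, so $\epsilon_{\rm app}=0$. The gap of $\pi$ is $\rho(1-\rho)\theta\,m^{-1}\sum_i(1-\pi(y_i|i))$.

State $i$ is visited at most $T/m$ times in expectation. The two laws of the run obtained by flipping $y_i$ thus have relative entropy at most $(T/m)\cdot16\theta^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence $\mathbb E[1-\hat\pi(y_i|i)]\ge1/4$.

*(c) Approximation error.* Resets lead to the start of a corridor of $k$ states, along which only action $1$ advances. Its exit leads to a uniform choice among $4T$ terminal states. If $k=0$, resets lead there directly. At each terminal state, one independently and uniformly chosen action earns $\theta$. Thus $J_r^*=(1-\rho)\rho^k\theta$.

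The learner acts in at most a quarter of the terminal states. Hence $\mathbb EJ_r(\hat\pi)\le(\frac14+\frac3{4A})J_r^*\le\frac58J_r^*$.

Setting $W^\pi$ to zero at terminal states leaves a function supported on $k$ pairs. Therefore $\epsilon_{\rm app}\le\theta^2(1-\rho)(\rho/A)^k$. If $\kappa<1$, take $k=0$ and $\theta=\sqrt\epsilon$. Otherwise take $\theta=1$ and $k=\lceil\ln(1/\epsilon)/\ln(A/\rho)\rceil=O(\log T)$. In both cases $\epsilon_{\rm app}<\epsilon$ and $\rho^k\theta\ge\rho\epsilon^\alpha$.

In each construction, some value of the hidden parameters gives at least the average gap. ∎

**Proof of Theorem 8.** Let $k$ be minimal with $(A/\rho^2)^k\ge200T$, so that $\rho^k\ge\rho(200T)^{-1/(2+\kappa)}$. Take $T$ large enough that $k\rho^k\le1/2$.

*The instance.* A state is $(x,b,z)$, with a symbol $x\in[Ak^2]$, a reward bit $b$ and a label $z$. A uniformly random partition divides the labels into $k+1$ cells of size $m$. The index $j\in\{0,\dots,k\}$ of the cell containing $z$ is a hidden counter. Let $\Pi$ be the set of maps from symbols to actions, and draw $y\in\Pi$ uniformly.

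If $j<k$ and the action is $y(x)$, the counter increases by one with probability $\rho$. In every other case it becomes $0$. Given the new counter $j'$, the coordinates of the next state are independent. The symbol is uniform, the label is uniform in cell $j'$, and the bit has mean $\frac12+\frac14\mathbf 1\{j'=k\}$. The reset law $\sigma$ is this law for $j'=0$, and the run starts from $\sigma$.

*The gap.* Let $p_j$ be the probability that $\pi$ plays $y(x)$ at counter $j$. Then $J_r(\pi)=\frac12+\frac14d_k$, where
$$\frac1{d_k}=\sum_{j=0}^k\prod_{i=j}^{k-1}(\rho p_i)^{-1}.$$
So $y$ is optimal. Let $Z=\sum_{j=0}^k\rho^{-j}\le\rho^{-k}/(1-\rho)$. The term $j=0$ gives $1/d_k\ge Z\big(1+(1-\rho)(1-p_0)\big)$. Consequently,
$$J_r^*-J_r(\pi)\ge\tfrac18(1-\rho)^2\rho^k(1-p_0).\tag{10}$$
For the output policy, $\mathbb Ep_0$ is the probability of guessing $y(x)$ at one fresh state drawn from $\sigma$.

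*Removing the labels.* At most $T+2$ labels are drawn, including the fresh one. Take $m=10(T+2)^2$. Drawing without replacement within each cell then changes the experiment by at most $0.1$ in total variation. Averaged over the partition, each new label is now uniform among the unused labels, whatever the counter is. We may therefore treat the labels as the learner's private randomness.

*Information in the rewards.* Fix $y$. Let $u_t(j)$ be the conditional probability that the counter at time $t$ equals $j$, given the earlier symbols, bits and actions. The bit at time $t$ has conditional mean $\frac12+\frac14u_t(k)$. For $j<k$, Bayes' rule gives
$$u_{t+1}(j+1)\le\frac{\rho\,\mathbf 1\{a_t=y(x_t)\}\,u_t(j)}{1-u_t(k)/2}.$$
Let $I_t$ indicate that the preceding $k$ actions all agree with $y$, with $I_t=0$ for $t<k$. Induction on $t$ yields
$$u_t(k)\le\rho^k(1-\rho^k)^{-k}I_t\le2\rho^kI_t.$$
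Let $\mathbb P_0$ be the experiment in which all bits are fair. It does not depend on $y$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_y)\le\tfrac13\sum_{t\le T}\mathbb E_0u_t(k)^2\le\tfrac43\rho^{2k}\sum_{t\le T}\mathbb E_0I_t.$$
If the preceding $k$ symbols contain $R$ repetitions, the average of $I_t$ over $y$ is at most $A^{R-k}$. Each symbol is a repetition with conditional probability at most $1/(Ak)$, so $\mathbb E_0A^R\le(1+1/k)^k\le e$. The average relative entropy is therefore at most $4T(\rho^2/A)^k\le1/50$.

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.1$. Under $\mathbb P_0$, the guess succeeds with probability $1/A$. Hence $\mathbb Ep_0\le0.5+0.1+0.1$, and (10) completes the proof. ∎

## Appendix F. Limitations and Future Work

**Computation.** Theorem 6 assumes a least-squares oracle, whereas the NTK results analyze gradient updates. Theorem 5 applies to any training method, but a guarantee for that method must supply its regression error.

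**Safety during learning.** The guarantees concern the output policy. The uniform roll-ins may violate the constraint, and we make no claim about cumulative regret.

**Sharpness and scope.** The exponent is exact in the worst case over critic classes of a given size. Particular classes may be easier. The polynomial factors in $H$ are large, and $H=\lceil\ln^2T\rceil$ becomes admissible only once $T$ is exponential in the mixing time. Knowing an upper bound on the mixing time removes that requirement. Continuous actions and multiple constraints are not treated here.
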